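# A Sharp Logarithmic Threshold for Balanced Locally Well-Supported Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi, Kumar, and Sivakumar call a clustering *locally well-supported* if each point's cluster has the plurality in every ball around the point, up to the diameter of that cluster. Their algorithm for this criterion is confined to the line. We determine how nearly the criterion can be met in other metrics by a fixed number $k\ge2$ of balanced clusters.

Labeling $n$ points at random meets it within a factor $\log_2 n+O(1)$. We construct metrics on which a factor $\log_2 n-O(\log\log n)$ forces all clusters but one to have at most two points. Avoiding this outcome with factor $(1-\varepsilon)\log_2 n$ is NP-hard, even when an exact solution with equal cluster sizes exists. In $\mathbf R^D$, the best factor that can be guaranteed is $\Theta(\min\{D,\log n\})$.

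**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Clustering; Hardness of approximation; First-order formula

## 1. INTRODUCTION

A clustering problem can be posed by stating a property that the clusters must have, with no objective function. Gollapudi, Kumar, and Sivakumar [10] developed this view under the name *programmable clustering*. For three of their four criteria, they gave algorithms that work in every metric. Among these are a strong criterion, that each point be closer to all of its own cluster than to any other point, and a weak one, that each non-singleton point share a cluster with a nearest neighbor.

The fourth criterion, *local well-support*, was meant as a compromise between these two. Other clusters may enter the balls around a point, as long as none of them outnumbers the point's own cluster. For this criterion, [10, Theorem 18] gives an algorithm only on the line. We ask how far beyond the line one can go.

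The question needs one adjustment. As formally defined, the criterion is always satisfied by $k-1$ singletons and one cluster holding everything else, so some condition on cluster sizes must be added. Our upper bounds produce *balanced* clusters, each with at least $n/(2k)$ points. Our main lower bounds assume only that two of the clusters have three or more points. We measure a clustering by the largest factor by which a point's cluster is outnumbered in one of its balls.

Three lines of earlier work are close to ours. The first concerns other criteria that hold point by point. Ding and He [7] ask points to share a cluster with their nearest neighbors. Balcan, Blum, and Vempala [4] and Ahmadi et al. [2] compare a point's average distances to the clusters. Ahmadi et al. show that their criterion can always be met on the line and is NP-hard to decide in general. Aamand et al. [1] show that it can be met within a constant factor in every metric, with no condition on sizes.

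The second is the satisfactory partition problem, in which each vertex of a graph must have at least half of its neighbors on its own side. This is a version of local well-support with a single radius, and it is NP-complete [5]. Exact hardness is therefore to be expected. We know of no earlier lower bound for local well-support itself, and our concern is the size of the gap.

The third is hypergraph coloring. Our test families adapt Erdős's random construction of small hypergraphs that are not 2-colorable [8]. Our hardness theorem has the form of the theorem of Charikar, Newman, and Nikolov on discrepancy [6]: perfect instances cannot be told apart from instances that are nearly as bad as possible.

Our contributions are as follows, for fixed $k\ge2$ and large $n$. Random labels, which ignore the metric, give a balanced clustering with factor $\log_2 n+O(1)$ (Theorem 4). This is optimal up to an additive $O(\log\log n)$ (Theorem 7). Unless P = NP, no polynomial-time algorithm improves the leading constant, even on inputs that have an exact solution with equal cluster sizes (Theorem 8). Both lower bounds hold for high-dimensional Euclidean metrics without ties.

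We then show that the optimal factor for balanced clusterings in $\mathbf R^D$ is $\Theta(\min\{D,\log n\})$ (Theorem 10). Finally, we confirm the suggestion in [10] that local well-support is not first-order expressible (Proposition 11).

## 2. MODELS AND DEFINITIONS

Let $(X,d)$ be a metric on $n$ points, and let $B(x,r)=\{y\in X: d(x,y)<r\}$. A *$k$-clustering* $C$ is a partition of $X$ into $k$ nonempty clusters, and $C(x)$ is the cluster of $x$. We write $\log$ for $\log_2$.

**DEFINITION 1 ($\alpha$-SUPPORTED).** *Let $\alpha\ge1$. A clustering $C$ is $\alpha$-supported if*
$$|B(x,r)\cap C'|\le\alpha\,|B(x,r)\cap C(x)|$$
*for all $x\in X$, all $0<r\le\operatorname{diam}(C(x))$, and all clusters $C'\ne C(x)$. It is locally well-supported if this holds with $\alpha=1$, and strictly so if the inequalities are then strict.*

The case $\alpha=1$ is Definition 5 of [10], whose informal explanation there reads as the strict version. Our hardness and inexpressibility results cover both readings. Since $X$ is finite, the inequality also applies to every closed ball about $x$ of radius less than $\operatorname{diam}(C(x))$.

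**DEFINITION 2 (BALANCED, DEGENERATE).** *A $k$-clustering is balanced if every cluster has at least $n/(2k)$ points. A cluster is large if it has at least three points. A clustering is degenerate if it has at most one large cluster.*

For $k\ge2$ and $n>4k$, no balanced clustering is degenerate. The next observation explains why the lower bounds must exempt degenerate clusterings.

**PROPOSITION 3.** *Every metric has a locally well-supported $k$-clustering for each $k\le n$. If $n\ge4$, it also has a 2-supported 2-clustering with no singleton.*

PROOF. For the first claim, make any $k-1$ points singletons and put the rest in one cluster. Singletons have no constraints, and they outnumber no one because each ball contains its center. For the second, make a closest pair one cluster. The constrained balls about its two points contain only their centers, and the pair contributes at most two points to any other ball. □

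A *triple system* $(V,E)$ consists of a vertex set $V$ and a nonempty family $E$ of three-element subsets of $V$. Its size is $m=|V|+|E|$. It is *2-colorable* if some $f:V\to\{0,1\}$ takes both values on every triple. Deciding this is NP-complete [13], and the Fano plane is not 2-colorable.

## 3. BOUNDS FOR GENERAL METRICS

We begin with the guarantee given by random labels. We then build a family of tests, use it in a reduction from 2-colorability, and derive both lower bounds from that reduction.

### 3.1 Random labels

**THEOREM 4.** *Let $k\ge2$ and $n\ge8k\ln(4k)$. In any $n$-point metric, independent uniform labels from $\{1,\dots,k\}$ give a balanced $(\log(nk)+3)$-supported $k$-clustering with probability at least $1/2$.*

PROOF. Put $\alpha=\log(nk)+3$, $\lambda=2-1/\alpha$, and $\mu=1/\alpha$. By Bernoulli's inequality, $\lambda^\alpha\ge2^{\alpha-1}\ge\alpha$.

Fix a point $x$, its label, and a different label $c$. Reveal the remaining labels in order of distance from $x$. Start with the value 1, multiply it by $\lambda$ at each label $c$, and multiply it by $\mu$ at each label equal to that of $x$. Since $\lambda+\mu=2$, this is a nonnegative martingale.

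Suppose a ball about $x$ has $1+v$ points with the label of $x$ and $u>\alpha(1+v)$ points with label $c$. Then the martingale reaches
$$\lambda^u\mu^v\ge\lambda^\alpha(\lambda^\alpha\mu)^v\ge2^{\alpha-1}=4nk.$$
By the maximal inequality, this has probability at most $1/(4nk)$. Summing over $x$ and $c$ gives at most $1/4$. By Chernoff's bound, some label is used fewer than $n/(2k)$ times with probability at most $ke^{-n/(8k)}\le1/4$. □

### 3.2 Test families

Suppose the nearest neighbors of $x$ include more than $\alpha$ points of one cluster and no point of a cluster $A$. Then $x$ cannot belong to $A$, unless $A$ has small diameter. The following lemma supplies neighbor sets that create this situation however the points are clustered.

**LEMMA 5.** *Let $\alpha\ge1$, $q\ge2$, and $b\ge q\alpha$ be integers, and put $\theta=2q/(q-1)$. In time $2^{O(b)}$ one can find a family $\mathcal S$ of at most $M=\lceil2b^2\theta^{\alpha+1}\rceil$ nonempty subsets of $[b]=\{1,\dots,b\}$ with the following property. For all disjoint $U,U'\subseteq[b]$ with $|U|\ge\max\{|U'|,q\alpha\}$, some $S\in\mathcal S$ has $|S\cap U|>\alpha$ and $S\cap U'=\emptyset$.*

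PROOF. Fix $U$ and $U'$, and order $[b]$ at random. The first $\alpha+1$ elements of $U\cup U'$ all lie in $U$ with probability at least
$$\left(\frac{|U|-\alpha}{2|U|}\right)^{\alpha+1}\ge\theta^{-(\alpha+1)}.$$
A prefix whose length is uniform in $[b]$ therefore serves $(U,U')$ with probability at least $p=\theta^{-(\alpha+1)}/b$.

It follows that for any collection of pairs, some set serves a fraction $p$ of them. Choose sets greedily by exhaustive search. After $M$ rounds, at most $3^b(1-p)^M\le3^be^{-2b}<1$ pairs remain. □

### 3.3 The reduction

We build a circuit whose wires are sets of points, and whose value on a wire is the set of large clusters that meet it. One kind of gate intersects these sets and another unites them. Intersections let us combine about $2^\alpha$ tests with only about $2^\alpha$ gates, which is what gives the sharp constant.

**LEMMA 6.** *Let $K\ge k\ge2$, $\alpha\ge1$, and $q\ge2$ be integers, let $\theta=2q/(q-1)$, and let $(V,E)$ be a triple system of size $m$. There is a multiple $n_0=O(mK^8q^2\alpha^7\theta^\alpha)$ of $k$ with the following property. For every multiple $n\ge n_0$ of $k$, one can construct in time $\mathrm{poly}(n)+2^{O(Kq\alpha)}$ an $n$-point Euclidean metric, with all distances distinct, such that:*

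*(a) if $(V,E)$ is 2-colorable, there is a strictly locally well-supported $k$-clustering with equal cluster sizes;*

*(b) otherwise, every $\alpha$-supported clustering with at most $K$ clusters is degenerate.*

PROOF. Put
$$b=Kq\alpha,\qquad w=K\alpha,\qquad W=K\alpha(w+1),$$
and take $\mathcal S$ from Lemma 5.

**The points.** A *base* is a set of $b$ points indexed by $[b]$. A *gate* is an ordered set of $W$ new points, together with a *list* of previously created points. There are three kinds.

- The list of a *test* $T_S$ on a base is the subset $S$ of that base.
- The list of $\mathrm{meet}(G,G')$ is the first $w$ points of the gate $G$, followed by all of the gate $G'$.
- The list of $\mathrm{join}(G,G')$ is all of $G$ and $G'$, alternating between the two.

The meet of several gates $G_1,\dots,G_t$ is the gate $H_t$, where $H_1=G_1$ and $H_j=\mathrm{meet}(H_{j-1},G_j)$. Build the following circuit, creating a new gate at each use of meet or join.

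1. For each $v\in V$, create a base and its tests $T_S$, $S\in\mathcal S$. Let $R_v$ be the meet of these tests.
2. For each $\sigma\in\{0,1\}$ and each triple $\tau=\{v_1,v_2,v_3\}\in E$, let $J^\sigma_\tau=\mathrm{join}(\mathrm{join}(R_{v_1},R_{v_2}),R_{v_3})$.
3. For each $\sigma\in\{0,1\}$, let $O^\sigma$ be the meet of the gates $J^\sigma_\tau$, $\tau\in E$.

Take $k$ copies of the circuit, indexed by $i\in\mathbf Z_k$, and add the gates
$$Z_i=\mathrm{meet}(O^0_i,O^1_{i-1}).$$
These last gates have $N$ points each instead of $W$. Let $Z$ be their union.

*Link* every gate point to every point on its gate's list. Call a link *loose* if it comes from the list of a join, and *tight* otherwise. Let $\ell(x)$ be the number of loose links at $x$. To each base point or gate point $x\notin Z$, attach $\ell(x)+1$ new *pendant* points by tight links.

This completes $X$. Put $Y=X\setminus Z$ and require $N\ge\alpha|Y|+2K+2$. Each copy has $O(mMW)$ base and gate points and $O(mW^2)$ loose links, so $|Y|=O(kmMW^2)$. Since $n=|Y|+kN$ and $k$ divides $|Y|$, we obtain every multiple of $k$ from some $n_0=O(k\alpha|Y|)$ onward. This is the stated bound on $n_0$.

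An *orbit* is a set of $k$ corresponding points, one from each copy or one from each $Z_i$. The links have three properties.

(L1) *They form no triangle.* Pendants have only one link. In a triangle of other points, the point created last would have the other two on its list. No two points on a list are linked, because there are no links inside a base or a gate, and neither input of a gate is an input of the other.

(L2) *No link lies inside an orbit. The links between two orbits, if there are any, form a perfect matching and are all tight or all loose.* This holds because the copies are identical and $O^0,O^1$ are different gates.

(L3) *Every point $x$ has at least $\ell(x)+1$ tight links.* Pendants and points of $Z$ have a tight link and no loose one. All other points have their pendants.

**The distances.** We arrange all pairs of points in a sequence with three phases.

*Phase 1* contains the links. Give each base point and gate point $x$ a turn, in order of creation. At its turn, append:

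- the link to one pendant of $x$, if $x$ belongs to a join;
- then the links to the list of $x$, in list order, if $x$ belongs to a gate;
- then the links to all remaining pendants of $x$.

*Phase 2* has one consecutive *block* for every two distinct orbits that are not tightly linked. The block contains all unlinked pairs between them. Blocks that involve an orbit in $Z$ come first.

*Phase 3* contains the rest: the pairs inside an orbit, and the unlinked pairs between tightly linked orbits.

Give the $j$-th pair the distance $1+j/n^4$. The distances are distinct and lie in $[1,2]$, so they form a metric. Each squared distance differs from 1 by at most $2/n^2$. Hence, whenever $\sum_x a_x=0$,
$$\sum_{x,y}a_xa_yd(x,y)^2\le-(1-2/n)\sum_xa_x^2\le0.$$
By Schoenberg's criterion [14], this inequality makes the metric Euclidean.

**Proof of (a).** Let $f$ be a proper 2-coloring. We label the points by elements of $\mathbf Z_k$.

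In copy $i$, give the label $i+f(v)$ to the base of $v$ and to all gates built on it in step 1. Give the label $i+\sigma$ to each $J^\sigma_\tau$ and to the meets that form $O^\sigma$. Give the inner join of $J^\sigma_\tau$ the label $i+\sigma$ if one of its inputs has that label. Otherwise give it the label of $R_{v_1}$; in this case $f(v_3)=\sigma$. Give $Z_i$ the label $i$, and give each pendant the label of its owner.

Every join now has the label of one of its inputs, every tight link connects equal labels, and every orbit contains each label once. So the clusters have equal sizes. By (L2), each pair in Phase 3 has two different labels, so its distance exceeds the diameter of every cluster. Only the first two phases need to be checked.

Fix a point $x$ and a label $c$ other than its own, and grow a ball about $x$. Define the *lead* as the number of points in the ball with the label of $x$, minus the number with label $c$. The lead starts at 1, and we show that it stays at least 1.

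Consider Phase 1. If $x$ is a pendant or lies in $Z$, all its links are tight and the lead only grows. Otherwise, the links of its own turn come first. If $x$ is not in a join, these are all tight. If $x$ is in a join, the first pendant raises the lead to 2. The list then alternates between two gates, one of which has the label of $x$. Thus any prefix of the list lowers the lead by at most 1, and the whole list does not lower it. In both cases the lead is at least $\ell(x)+2$ when the turn ends. Later links lower it by at most $\ell(x)$.

In Phase 2, we count the lead orbit by orbit.

- The orbit of $x$ contributes 1.
- Each tightly linked orbit contributes exactly 1. By (L2) and (L3), there are at least $\ell(x)+1$ of these.
- Each of the $\ell(x)$ loosely linked orbits contributes at least $-1$.
- Any other orbit contributes 0 if it is wholly inside or wholly outside the ball. At most one is partly inside, and it contributes at least $-1$.

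The total is at least $1+(\ell(x)+1)-\ell(x)-1=1$. This proves (a).

**Proof of (b).** Consider an $\alpha$-supported clustering with at most $K$ clusters. By (L1), every large cluster contains an unlinked pair, so its diameter exceeds the length of every link.

Let $x$ be a gate point in a large cluster. The shortest pairs at $x$ are those of its own turn. So $x$, together with any prefix of its list and, in a join, its first pendant, forms a ball to which Definition 1 applies.

For a gate $G$, let $P(G)$ be the set of large clusters that meet $G$. The clusters that are not large cover at most $2K<|G|$ points, so $P(G)\ne\emptyset$. We claim that
$$P(\mathrm{meet}(G,G'))\subseteq P(G)\cap P(G'),\tag{1}$$
$$P(\mathrm{join}(G,G'))\subseteq P(G)\cup P(G').\tag{2}$$

For (1), let $x$ lie in the meet and in a large cluster $A$. If $A$ misses $G$, take the ball that ends after $w$ list points. It has one point of $A$, and at least $w/(K-1)>\alpha$ points of some other cluster. If $A$ misses $G'$, take the ball that ends with the whole list. It has at most $w+1$ points of $A$, and at least $W/(K-1)>\alpha(w+1)$ points of some other cluster. Both cases contradict Definition 1.

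For (2), let $x$ lie in the join and in a large cluster $A$ that misses both inputs. The ball that ends with the whole list has at most two points of $A$, and at least $2W/(K-1)>2\alpha$ points of another cluster. This is again a contradiction.

Next consider the base of $v$ in copy $i$. Let $A_{i,v}$ be a cluster with the most points in this base; it has at least $b/K=q\alpha$ of them. For any other large cluster $A$, Lemma 5 gives a set $S\in\mathcal S$ that misses $A$ and has more than $\alpha$ points of $A_{i,v}$. Then $A\notin P(T_S)$. By (1), we have $P(R_v)=\{A_{i,v}\}$ in copy $i$.

By (1) and (2), both $P(O_i^0)$ and $P(O_i^1)$ are contained in
$$Q_i=\bigcap_{\tau\in E}\{A_{i,v}:v\in\tau\}.$$
If $Q_i$ contained two distinct clusters $A$ and $A'$, then coloring each $v$ according to whether $A_{i,v}=A$ would be a proper 2-coloring. So $|Q_i|\le1$. Also $\emptyset\ne P(Z_i)\subseteq Q_i\cap Q_{i-1}$ for every $i$. Hence there is a single cluster $A$ with $P(Z_i)=\{A\}$ for all $i$, and it contains all but at most $2K$ points of $Z$.

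Suppose $A'$ is another large cluster. It lies in $Y$ and contains an unlinked pair $\{x,y\}$. This pair comes after all links and after all blocks that involve $Z$. Each orbit in $Z$ either is tightly linked to the orbit of $x$ or shares a block with it. So $B(x,d(x,y))$ meets each of the $N$ orbits in $Z$. This ball has at least $N-2K>\alpha|Y|$ points of $A$ and at most $|Y|$ points of $A'$. Since $d(x,y)\le\operatorname{diam}(A')$, this contradicts Definition 1. □

### 3.4 Nonexistence and hardness

**THEOREM 7.** *There is an absolute constant $c$ such that the following holds for all $n,K\ge2$ for which*
$$\alpha=\lfloor\log n-9\log\log n-8\log K-c\rfloor\ge1.$$
*There is an $n$-point Euclidean metric, with all distances distinct, in which every $\alpha$-supported clustering with at most $K$ clusters is degenerate.*

PROOF. Apply Lemma 6 to the Fano plane with $k=2$ and $q=\alpha+1$. Then $\theta^\alpha=2^\alpha(1+1/\alpha)^\alpha\le e\,2^\alpha$, so $n_0=O(K^8\alpha^92^\alpha)$. This is at most $n$ if $c$ is large enough, which settles even $n$.

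For odd $n$, construct $n+1$ points and delete one point of $Z$. That point is on no list, and $N-1-2K>\alpha|Y|$, so the proof of (b) still applies. □

By Theorems 4 and 7, the best factor that can be guaranteed for balanced $k$-clusterings is $(1+o(1))\log n$ whenever $2\le k\le n^{o(1)}$. For fixed $k$, the same threshold holds for efficient algorithms that are promised an exact solution.

**THEOREM 8.** *Fix $0<\varepsilon<1$ and integers $K\ge k\ge2$. Given the distance matrix of an $n$-point Euclidean metric with all distances distinct, it is NP-hard to distinguish between these cases:*

*(a) there is a strictly locally well-supported $k$-clustering with equal cluster sizes;*

*(b) every $((1-\varepsilon)\log n)$-supported clustering with at most $K$ clusters is degenerate.*

PROOF. Choose a constant $q$ so large that $(1-\varepsilon)\log\theta\le1-\varepsilon/2$. Given a triple system of size $m$, apply Lemma 6 with $\alpha=\lceil(4/\varepsilon)\log m\rceil$ and $n=n_0$. Since $\alpha=O(\log m)$, the construction takes time polynomial in $m$. For all sufficiently large $m$,
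$$(1-\varepsilon)\log n\le(1-\varepsilon/2)\alpha+\log m+7\log\alpha+O(1)\le\alpha.$$
So the two cases of Lemma 6 give the two cases above. □

In particular, for every fixed $k\ge2$, it is NP-complete to decide whether a metric has a locally well-supported $k$-clustering in which all clusters have at least three points.

## 4. BOUNDS FOR LINE AND EUCLIDEAN METRICS

We now trace the change from the line to high dimension. On the line, neither of the preceding lower bounds holds. The algorithm of [10] considers only clusters that are intervals, whereas locally well-supported clusters may be nested, so we give a separate argument.

**PROPOSITION 9.** *Any $n\ge k$ points on the line have a balanced 2-supported $k$-clustering. All their locally well-supported $k$-clusterings can be listed in time $n^{O(k)}$.*

PROOF. Label the points cyclically from left to right. In any interval, the counts of two labels differ by at most one. This gives the first claim.

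For the second, consider a locally well-supported clustering and a cluster $A$ with extreme points $a<a'$. Put $\Delta=a'-a$. Suppose another cluster $A'$, of diameter at least $\Delta$, has a point $x\in(a,a')$. By symmetry, assume $a'-x\ge x-a$.

The closed ball about $x$ of radius $a'-x<\Delta$ contains $A$, so it contains at least $|A|$ points of $A'$. All of these lie in $B(a,\Delta)$, which has only $|A|-1$ points of $A$. This is a contradiction.

Thus, if the clusters are removed in order of nondecreasing diameter, each is an interval of the remaining points. There are at most $n^{2k}$ such sequences of intervals, and each can be checked in polynomial time. □

**THEOREM 10.** *Fix $k\ge2$, let $n$ be sufficiently large in terms of $k$, and let $D\ge1$. The least $\alpha\ge1$ for which every $n$-point subset of Euclidean $\mathbf R^D$ has a balanced $\alpha$-supported $k$-clustering is $\Theta(\min\{D,\log n\})$. The constants depend only on $k$.*

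PROOF. **Upper bound.** Let $L=\lceil ck(D+\log k)\rceil$ for a large absolute constant $c$. By Theorem 4, it suffices to find a balanced $L$-supported clustering when $n\ge L$.

Let $\Gamma_s(x)$ consist of $x$ and its $s-1$ nearest neighbors, with ties broken in a fixed order. We first recall Stone's argument [15] that each point $y$ lies in at most $5^Ds$ of the sets $\Gamma_s(x)$. A $1/2$-net of the unit sphere divides the directions at $y$ into at most $5^D$ classes, with all angles within a class below $60^\circ$. Among the points $x\ne y$ of one class that have $y\in\Gamma_s(x)$, take one farthest from $y$. The others are strictly closer to it than $y$ is, so they all lie in its set $\Gamma_s$. Hence each class has at most $s-1$ such points.

Label the points independently and uniformly. For $L\le s\le n$, let $F_{x,s}$ be the event that some label occurs fewer than $s/(2k)$ times in $\Gamma_s(x)$. It has probability at most $ke^{-s/(8k)}$. For each $t$, it shares a point with at most $5^Dst$ events $F_{y,t}$.

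Put $z_s=e^{-s/(16k)}$. If $c$ is large enough, then $z_L\le1/2$, $k\le e^{L/(32k)}$, and $5^D\sum_{t\ge L}tz_t\le1/(64k)$. Therefore
$$z_s\prod_{t\ge L}(1-z_t)^{5^Dst}\ge e^{-3s/(32k)}\ge ke^{-s/(8k)}\ge\Pr[F_{x,s}].$$
This is the hypothesis of the general Lovász Local Lemma ([9]; see [3, Lemma 5.1.1]), so some labeling avoids all the events.

Every ball about $x$ is some $\Gamma_s(x)$. The factor in this ball is at most $L$ if $s<L$, and at most $2k\le L$ otherwise. The case $s=n$ gives balance.

**Lower bound.** For each integer $\alpha\ge1$, we construct sets with no balanced $\alpha$-supported $k$-clustering. They have dimension $O(k\alpha)$ and can have any size above a threshold $2^{O(k\alpha)}$. This implies the lower bound, which is trivial when $\min\{D,\log n\}$ is bounded.

Put $b=k\alpha+1$, $w=k\alpha$, and $W=k\alpha(w+1)$. Take a base of $b$ points, and a complete binary tree of height $b$ whose nodes are disjoint sets of further points. Name its leaves $T_S$, one for each $S\subseteq[b]$. Each left child has $w$ points and each right child has $W$ points. The root has $\alpha(|Y|+1)+1$ points, where $Y$ is the union of the base and all other nodes. The resulting set $X_0$ has size $2^{O(k\alpha)}$.

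We place $X_0$ in dimension $O(k\alpha)$ so that:

(i) if $x\in T_S$, then $\{x\}\cup S$ is a ball about $x$;

(ii) if $x$ lies in a node with left child $G'$ and right child $G''$, then $\{x\}\cup G'$ and $\{x\}\cup G'\cup G''$ are balls about $x$.

Take orthonormal vectors $e_x$, one for each point of the tree, and $u_G$, one for each node. Put the base at the origin. Put a point $x$ of a node $G$ of height $h$ at
$$1000^h\,(10e_x+u_G+2u_{G'}+u_{G''}),$$
omitting the last two terms at a leaf.

If $h\ge1$, the squared distances from $x$, divided by $1000^{2h}$, are as follows.

| Other point | Scaled squared distance |
|---|---|
| in $G'$ | between 105.996 and 105.9962 |
| in $G''$ | between 105.998 and 105.9982 |
| in the base or any other lower node | at least 106 |
| at height $h$ or above | at least 200 |

If $h=0$, the squared distance from $x$ is 101 to the base and at least 200 to every other point.

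The Johnson–Lindenstrauss lemma [11] maps these positions into dimension $O(\log|X_0|)$ while preserving squared distances within factors $1\pm10^{-6}$. This keeps (ii), and it keeps the base strictly nearest to each leaf point. The base points still coincide.

Now add $b$ coordinates. Give base point $j$ the $j$-th unit vector times $\delta$, give each point of $T_S$ the indicator vector of $S$ times $\delta$, and give all other points zero. For small $\delta>0$, the strict comparisons survive. A point of $T_S$ is now strictly closer to $S$ than to the rest of the base, so (i) holds as well.

Finally, for any $n\ge2k(|X_0|+2)$, add $n-|X_0|$ *remote* points one at a time. Place each so that its distance to every earlier point exceeds the diameter of the earlier points.

Suppose there is a balanced $\alpha$-supported $k$-clustering. Each cluster contains at least two remote points, so Definition 1 applies to all balls in (i) and (ii). Some cluster $A$ contains a set $S$ of $\alpha+1$ base points, and (i) gives $T_S\subseteq A$. By (ii) and the count used for (1), a cluster that meets a node meets both of its children. Hence every ancestor of $T_S$, including the root, lies in $A$.

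Let $y$ be the first remote point outside $A$. Its cluster contains a later remote point, so Definition 1 applies to the ball consisting of $y$ and all earlier points. This ball has more than $\alpha(|Y|+1)$ points of $A$ and at most $|Y|+1$ points of $C(y)$, a contradiction. □

We close with the question of expressibility. A first-order criterion in the sense of [10] may use the same-cluster relation and the relations $d(x,y)=0$, $d(u,v)<d(x,y)$, $d(u,v)=d(x,y)$, and $d(x,y)+d(y,z)\ge d(x,z)$. No such criterion captures local well-support, even approximately and even on the line.

**PROPOSITION 11.** *Suppose a first-order criterion $\varphi$ accepts every strictly locally well-supported 2-clustering on the line. Then there is $\gamma>0$ such that, for all large $n$, it accepts a 2-clustering of $n$ points on the line that is not $\gamma n$-supported.*

PROOF. Consider the clusters
$$\{-10\}\cup\{10^{-i}:1\le i\le s\}\qquad\text{and}\qquad\{1+10^{-i}:s<i\le s+t\}.$$
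A constrained ball meets both clusters only if its center is one of the $s$ middle points, and then it contains all of them. So the clustering is strictly locally well-supported when $s>t$. The ball of radius 2 about a middle point shows that it is not $\alpha$-supported for any $\alpha<t/s$.

The triangle relation always holds. The other distance relations are decided by the signs of signed sums of at most four points. Such a sign is decided by the integer parts or, if these cancel, by the least index $i$ whose terms do not cancel. Every atomic relation therefore depends only on which of the three groups its arguments belong to, and on the order of their indices.

So $\varphi$ translates into a first-order sentence about the word $\mathtt a\,\mathtt b^s\mathtt c^t$, with quantifier rank $r$ independent of $s$ and $t$. By the Ehrenfeucht–Fraïssé game on linear orders [12], all such words with $s,t\ge2^r$ satisfy the same sentences of rank $r$. Take $s=2^r+1$. Since $\varphi$ accepts the clustering with $t=2^r$, it accepts it for every larger $t$. □

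## 5. CONCLUSIONS

For a fixed number of balanced clusters, the factor by which local well-support must be relaxed grows linearly with the dimension until it reaches order $\log n$. In general metrics the threshold is $(1+o(1))\log_2 n$, and random labels attain it. Unless P = NP, the promise of an exact solution does not let a polynomial-time algorithm lower the leading constant.

Three questions remain. We do not know whether the $\log\log n$ term in Theorem 7 is needed. We also do not know the complexity of the exact balanced problem in the plane, or on the line when $k$ is part of the input.
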